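# The Cost of an Average Margin Distribution Oracle for Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The boosting scheme of Mitsuboshi, Hatano and Takimoto uses a base learner that averages over a whole hypothesis class. They implement it with a non-deterministic zero-suppressed decision diagram (NZDD), which has linear size for decision stumps. We ask how small the diagram can be when stumps are combined into rules and trees. For conjunctions of $k$ stumps on $m$ examples, the worst-case number of edges is $\Theta(m^{(k+1)/2})$ for odd $k$ and $\Theta(m^{k/2}\ln m)$ for even $k$. For decision trees of depth $k$, it is $m^{k-1}$ up to a logarithmic factor. We then show that circuits of unions and disjoint joins do better for trees, and we determine their exact exponent $\gamma_k=k-\log_2k+O(1)$. These circuits compute the average margin distribution in $O(m^{\gamma_k}\ln m)$ time. They also find a minimum-error tree in that time, which lowers the exponent for this classical problem from $3$ to $5/2$ at depth four and from $4$ to $3$ at depth five. All lower bounds are unconditional.

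## 1. Introduction

A standard base learner returns one hypothesis with maximum edge. Mitsuboshi, Hatano and Takimoto [11] proposed a soft margin booster whose base learner returns a Gibbs average of the margin vectors of all hypotheses. They compute this average by a pass over an NZDD [7] for $H_{|S}$, the restriction of the class $H$ to the sample $S$. They construct the NZDD directly for decision stumps. For other classes they enumerate $H_{|S}$ and compress it, and they note that the result tends to be large. This leaves open whether a small diagram exists at all for decision trees, the most common base class in boosting.

More is known about maximizing the edge. Finding the best conjunction of $k$ stumps is a weighted depth problem, which the methods of Overmars and Yap [13] and Chan [6] solve in about $m^{k/2}$ time. The best box in $\mathbb R^d$ can be found in about $m^d$ time [4], and this is optimal under a hypothesis on weighted cliques [3]. The algorithm T2 [2] finds the best tree of depth two in $O(m\ln m)$ time for fixed $d$. Recursing over the remaining levels gives $O(m^{k-1}\ln m)$ at depth $k$. Dynamic programming over boxes has exponent $2d+1$ [9], which helps when there are few features. For $d\ge k$, we know of no earlier exponent below $k-1$.

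Table 1: Worst-case bounds for fixed $k,d\ge2$. The lower bounds for conjunctions and trees assume $d\ge k$. We write $\tilde\Theta(f)$ for a quantity between $\Omega(f)$ and $O(f\ln m)$.

| | Conjunctions, odd $k$ | Conjunctions, even $k$ | Boxes | Trees of depth $k$ |
|---|---|---|---|---|
| Number of hypotheses | $\Theta(m^k)$ | $\Theta(m^k)$ | $\Theta(m^{2d})$ | $\Theta(m^{2^k-1})$ |
| Earlier max edge exponent | $k/2$ | $k/2$ | $d$ | $k-1$ |
| NZDD size (this work) | $\Theta(m^{(k+1)/2})$ | $\Theta(m^{k/2}\ln m)$ | $\tilde\Theta(m^d)$ | $\tilde\Theta(m^{k-1})$ |
| Circuit size (this work) | | | | $\tilde\Theta(m^{\gamma_k})$ |

This paper determines the exponent of the NZDD size for all these classes (Table 1). For trees, no NZDD improves on the exponent $k-1$. However, the average margin distribution can also be computed on a circuit that joins two shared subproblems. We give such circuits with exponent $\gamma_k=k-\log_2k+O(1)$, and we prove that $\gamma_k$ is optimal for every $k\ge2$. Since $\gamma_k<k-1$ for all $k\ge4$, we also obtain a faster max edge base learner.

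Our constructions divide the threshold space and discard decided examples, as in [4, 6]. Their simplest case is a persistent search tree [15], and one step uses the partition of [13]. Our lower bounds count the hypotheses passing through a gate, following Jerrum and Snir [8], and use matchings across an ordering, following Razgon [14]. Related bounds in terms of pathwidth and treewidth appear in [1]. The closest exact results are those of Komarath, Pandey and Rahul [10] for homomorphism polynomials. There, two parameters with $n$ values each interact through $n^2$ variables. A sample of size $O(n)$ has only $O(n)$ examples for such a pair, and this leads to different exponents.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$. The dimension $d$ and the parameter $k\ge2$ are constants. Arithmetic operations, comparisons and exponentials have unit cost. For families $\mathcal A,\mathcal B$ of sets, the *join* $\mathcal A\sqcup\mathcal B$ is $\{A\cup B\mid A\in\mathcal A,\ B\in\mathcal B\}$. It is defined only when every $A$ is disjoint from every $B$.

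**Base classes.** A stump is a test $x_j\le\tau$ on $\mathbb R^d$ or its negation. Boxes are closed and axis-parallel. A tree of depth $k$ is a complete binary tree with $k$ levels of tests $x_j\le\tau$ and labels $\pm1$ at its leaves. An instance goes left when a test succeeds. Shallower trees are included by repeating labels.

Given $S=((\boldsymbol x_1,y_1),\dots,(\boldsymbol x_m,y_m))$, we identify a hypothesis $h$ with $\{i\mid h(\boldsymbol x_i)=+1\}$. Thus $H_{|S}$ is a family of subsets of $[m]$. The diagrams in [11] record correctly classified examples instead. The two conventions agree when all labels are $+1$, so our lower bounds hold for both.

**Average margin distribution.** The margin vector of $A\subseteq[m]$ has $u^A_i=y_i$ for $i\in A$ and $u^A_i=-y_i$ otherwise. Fix a list of $N$ sets whose distinct members form $H_{|S}$. Given a distribution $\boldsymbol d$ on $[m]$, the base learner returns the average of $\boldsymbol u^A$ over the list, with weights proportional to $e^{\eta\boldsymbol d\cdot\boldsymbol u^A}$.

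With $\eta=(2/\epsilon)\ln N$, the booster of [11] finds an $\epsilon$-approximate solution of the dual soft margin problem in $O((\ln N)/\epsilon^2)$ iterations. Each iteration needs one call and one sort. The analysis uses only that $\eta^{-1}\ln\sum_Ae^{\eta\boldsymbol d\cdot\boldsymbol u^A}$ is convex, is $\eta$-smooth, and is within $(\ln N)/\eta$ of the maximum edge. It therefore allows repetitions in the list.

**NZDD.** An NZDD is a directed acyclic multigraph with one root, one leaf, and a label $\psi(e)\subseteq[m]$ on each edge. The labels along any root-to-leaf path are disjoint, as the computation in [11] requires. The path represents their union, and several paths may represent the same set. The *size* is the number of edges, however large their labels are.

**Circuits.** An input gate of a circuit holds a family $\{L\}$ with one member $L\subseteq[m]$. Every other gate computes the union or the join of two earlier gates. The *size* is the number of gates. A *derivation* starts at the output and recursively follows one child of each union and both children of each join. It represents the union of the input sets it reaches.

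An NZDD of size $s$ gives a circuit of size $O(s)$. The leaf receives $\{\emptyset\}$. Any other node $p$ receives the union, over edges $e=(p,p')$, of $\{\psi(e)\}$ joined with the family at $p'$.

## 3. The size of NZDDs

In the following theorems, an upper bound holds for every sample of size $m$. A lower bound holds for some sample of each sufficiently large size $m$.

**Theorem 3.1** *For conjunctions of $k$ stumps with $d\ge k$, the smallest NZDD for $H_{|S}$ has worst-case size $\Theta(m^{(k+1)/2})$ if $k$ is odd and $\Theta(m^{k/2}\ln m)$ if $k$ is even. For boxes in $\mathbb R^d$, the size is $\tilde\Theta(m^d)$.*

**Theorem 3.2** *For trees of depth $k$ with $d\ge k$, the smallest NZDD for $H_{|S}$ has worst-case size $\tilde\Theta(m^{k-1})$. For $k=2$, the size is $\Theta(m\ln m)$.*

The upper bounds do not need $d\ge k$.

### 3.1. Construction

Sort the examples by each feature, breaking ties by index. A test $x_j\le\tau$ accepts the first $\theta$ examples in the order of feature $j$, for some $\theta\in\{0,\dots,m\}$. We call $\theta$ its *position*. A position is *admissible* if some $\tau$ produces it.

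A *template* consists of $a+b$ tests with fixed features, together with a Boolean function of their outcomes. Let $\alpha$ list admissible positions for the first $a$ tests, and let $\beta$ do so for the other $b$. We write $A(\alpha,\beta)$ for the set of examples on which the function is true.

The main idea is to choose $\beta$ by bisection. As $\beta$ becomes more precise, fewer examples remain undecided, so less of $\alpha$ has to be remembered. All lemmas are proved in Appendix A.

**Lemma 3.1** *Fix a template with $1\le b\le a$. There is a labeled DAG with one sink and a distinct source $s_\alpha$ for each $\alpha$, such that the paths from $s_\alpha$ to the sink correspond bijectively to the vectors $\beta$. The labels on the path for $\beta$ partition $A(\alpha,\beta)$. The DAG has $O(m^a)$ edges if $b<a$, and $O(m^a\ln m)$ edges if $b=a$.*

**Conjunctions and boxes.** There are $O(1)$ choices of features and negations for a conjunction. For each choice, apply Lemma 3.1 with $a=\lceil k/2\rceil$ and $b=\lfloor k/2\rfloor$. Merge the sinks, and connect a new root to all sources by edges with empty labels. For boxes, take $a=b=d$. This proves the upper bounds in Theorem 3.1.

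**Trees.** Fix the features and leaf labels of a tree of depth two. Its positive examples on the left of the root form a template with $a=b=1$, where $\alpha$ is the position of the root test. The same holds on the right. Reverse the left DAG and identify its nodes $s_\alpha$ with those of the right DAG. Combining the $O(1)$ choices in parallel gives an NZDD of size $O(m\ln m)$.

For $R\subseteq[m]$, let $\mathcal T_j(R)$ consist of the sets $A\cap R$, where $A$ is a tree of depth $j$. Writing $\sigma$ for the set accepted by a test, we have

$$\mathcal T_j(R)=\bigcup_\sigma\ \mathcal T_{j-1}(R\cap\sigma)\sqcup\mathcal T_{j-1}(R\setminus\sigma).\tag{1}$$

We represent $\mathcal T_2(R)$ by intersecting all labels of the depth-two diagram with $R$. A join is a series composition, and a union is a parallel composition. Each further level therefore multiplies the size by at most $2d(m+1)$. This proves the upper bounds in Theorem 3.2.

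### 3.2. Lower bounds

Let $n$ be a power of two, and put $M=64n$. We use the bit-reversal set
$$P=\{(s+1,\operatorname{rev}(s)+1)\mid0\le s<n\},$$
where $\operatorname{rev}$ reverses the $\log_2n$ binary digits. A graph $\Gamma$ with a constant-size vertex set $V$ will describe which thresholds interact.

**Definition 3.1** *A family $\mathcal F$ encodes $\Gamma$ if the following conditions hold.*

1. *The examples consist of positive and negative anchors, a ruler $(v,s)$ for each $v\in V$ and $s\in[n]$, and a link $(uv,s,t)$ for each edge $uv$ and each $(s,t)\in P$.*
2. *The members of $\mathcal F$ that contain all positive anchors and no negative anchor form a family $\mathcal F^*=\{A_\theta\mid\theta\in\{0,\dots,n\}^V\}$.*
3. *Membership of $(v,s)$ in $A_\theta$ is $f_v(\mathbb I_{[s\le\theta_v]})$. Membership of $(uv,s,t)$ is $f_{uv}(\mathbb I_{[s\le\theta_u]},\mathbb I_{[t\le\theta_v]})$. Here $f_v$ and $f_{uv}$ are fixed Boolean functions that depend on all their arguments.*

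The signs of the anchors are unrelated to the labels $y_i$. Let $\Gamma_k$ be the graph on the $2^k-1$ test nodes of a depth-$k$ tree in which every node is adjacent to all its ancestors.

**Lemma 3.2** *There are samples of size $O(n)$ on which $H_{|S}$ encodes the following graphs:*

- *the complete graph $K_k$, for conjunctions of $k\le d$ stumps;*
- *$K_{2d}$ minus a perfect matching, for boxes;*
- *$\Gamma_k$, for trees of depth $k\le d$.*

Duplicating an anchor gives every sufficiently large sample size $m$, with $n=\Theta(m)$.

For a nonempty family $\mathcal A$, count the rulers of $v$ in each member. Let $\omega_v(\mathcal A)$ be the largest count minus the smallest. We say that $v$ is *active* in $\mathcal A$ if $\omega_v(\mathcal A)>0$. The next lemma limits how freely interacting thresholds can vary in different factors of a join.

**Lemma 3.3** *Suppose that $\mathcal A_1\sqcup\dots\sqcup\mathcal A_q\subseteq\mathcal F^*$ is nonempty, and put $z_v=1+\max_i\omega_v(\mathcal A_i)$. Then:*

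1. *Each vertex is active in at most one factor.*
2. *The join has at most $\prod_vz_v$ members, and $1\le z_v\le M$.*
3. *If $uv$ is an edge and no factor has both $u$ and $v$ active, then $z_uz_v\le M$.*

Along a path of an NZDD, the vertices become active in some order. This turns the lower bound into a question about orderings of $V$.

**Lemma 3.4** *Let an NZDD represent a family that encodes $\Gamma$, and let $\mu\ge0$ be an integer.*

1. *Suppose every ordering of $V$ has a vertex $u$ and a matching of size $\mu$ between the vertices before $u$ and those after $u$. Then the size is $\Omega(n^{\mu+1})$.*
2. *Suppose every ordering has an edge $uv$, with $u$ before $v$, and a matching of size $\mu$ between the vertices before $u$ and those after $v$. Then the size is $\Omega(n^{\mu+1}\ln n)$.*

**Lemma 3.5** *For $k\ge3$, the graph $\Gamma_k$ satisfies the first condition of Lemma 3.4 with $\mu=k-2$.*

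We can now finish both theorems.

- For $K_k$ with odd $k$, use the middle vertex and $\mu=(k-1)/2$.
- For $K_k$ with even $k$, use the two middle vertices and $\mu=k/2-1$.
- For boxes, use the $d$-th vertex. Each of the $d-1$ earlier vertices is adjacent to at least $d-1$ later ones, so a greedy matching has size $d-1$.
- For trees of depth two, use any edge and $\mu=0$. For greater depths, use Lemma 3.5.

## 4. A faster base learner for decision trees

Let $r$ be the least positive integer with $2^r+r\ge k+2$. Note that $2\le r\le k$. Define

$$\gamma_k=\begin{cases}k-r+\tfrac12&\text{if }2^r+r=k+2,\\ k-r+1&\text{otherwise.}\end{cases}$$

Since $r=\log_2k+O(1)$, we have $\gamma_k=k-\log_2k+O(1)$.

**Theorem 4.1** *For trees of depth $k$, every $H_{|S}$ has a circuit of size $O(m^{\gamma_k}\ln m)$. If $d\ge k$, some samples require size $\Omega(m^{\gamma_k})$.*

Table 2: Optimal exponents of $m$ for decision trees.

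| Depth | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| NZDD | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
| Circuit | 1 | 2 | **2.5** | **3** | **4** | **5** | **6** | **6.5** | **7** |

Appendix B shows how to evaluate these circuits without listing their input sets. This gives the following corollary.

**Corollary 4.1** *A maximum edge tree of depth $k$, and in particular a tree of minimum training error, can be found in $O(m^{\gamma_k}\ln m)$ time. The average margin distribution over the list of all trees with admissible positions can be computed in the same time. Hence the booster of [11] runs in $O(m^{\gamma_k}(\ln m)^2/\epsilon^2)$ time for this class.*

### 4.1. Construction

We treat the tests on a path from the root as $\alpha$, and all tests of the subtree below that path as $\beta$. Lemma 3.1 then handles this subtree for all positions on the path at once. The half-integral exponents need one more construction.

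**Lemma 4.1** *For a template with $a\ge2$ and $b=a+1$, there is a circuit of size $O(m^{a+1/2})$ with a gate for each $\alpha$. The derivations from this gate correspond bijectively to the vectors $\beta$ and represent the sets $A(\alpha,\beta)$.*

Choose a height $j$, and put $a=k-j$ and $b=2^j-1$. Fix the features and directions along a path of $a$ tests. Also fix the features and leaf labels of a depth-$j$ subtree below it. The examples that follow the path and are classified as positive form a template, and there are $O(1)$ such templates.

Applying Lemma 3.1 or Lemma 4.1 to each template and taking unions gives a gate for $\mathcal T_j(R)$ for every path, where $R$ is the set of examples following that path. Recurrence (1) supplies the upper $a$ levels with $O(m^a)$ further gates.

If $2^r+r=k+2$, take $j=r$. Then $a=2^r-2\ge2$ and $b=a+1$, so Lemma 4.1 gives size $O(m^{\gamma_k})$. Otherwise, take $j=r-1$. The minimality of $r$ gives
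$$b=2^{r-1}-1\le k-r+1=a,$$
so Lemma 3.1 gives size $O(m^{\gamma_k}\ln m)$. In both cases, each choice of features, admissible positions and leaf labels has exactly one derivation.

### 4.2. Optimality

Let $U\subseteq V$ with $|U|\ge2$. A partition of $U$ is *balanced* if every part has at most $|U|/2$ vertices. A *cover* of the partition is a function $c:U\to[0,1]$ with $c_u+c_v\ge1$ for every edge between different parts. Its weight is $\sum_{v\in U}c_v$.

**Lemma 4.2** *Suppose that every cover of every balanced partition of $U$ has weight at least $\gamma$. Then every circuit for a family that encodes $\Gamma$ has size $\Omega(n^\gamma)$.*

**Lemma 4.3** *Let $U$ be the disjoint union of $K$ and $T$, where $|T|>|K|$, the graph on $T$ is connected, and every vertex of $K$ is adjacent to all other vertices of $U$. Then every cover of a balanced partition of $U$ has weight at least $\min\{|K|+1,\ |U|/2\}$.*

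In $\Gamma_k$, let $T$ be a bottom subtree with $r$ levels, and let $K$ be its $k-r$ ancestors. Then $|T|=2^r-1>|K|$, and
$$\min\left\{k-r+1,\ \frac{k-r+2^r-1}{2}\right\}=\gamma_k.$$
Together with Lemma 3.2, this completes the proof of Theorem 4.1.

## 5. Discussion

The lower bounds concern NZDDs and circuits, and do not rule out faster algorithms of other kinds. The entries marked $\tilde\Theta$ leave a gap of at most a factor $\ln m$.

The gain in $m$ is paid for by a larger power of $d$. Counting templates gives $O(d^5m^{5/2})$ time at depth four and $O(d^6m^3\ln m)$ at depth five. The bounds obtained from T2 are $O(d^4m^3\ln m)$ and $O(d^5m^4\ln m)$. Thus the new algorithms suit samples with many more examples than features. We have not tested them experimentally.

Finally, our base learner averages over trees, so trees that agree on $S$ are counted separately. This suffices for the boosting guarantee. We do not know whether the same exponents can be attained with exactly one derivation for each member of $H_{|S}$.

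## Appendix A. Constructions and proofs

### A.1. Proof of Lemma 3.1

An interval of positions for a test *splits* the example of rank $\rho$ if it contains both $\rho-1$ and $\rho$. An interval of $\ell$ positions splits fewer than $\ell$ examples. On every other example, the outcome of the test is constant throughout the interval.

Let $L=\lceil\log_2(m+1)\rceil$. A *cell* of level $l\in\{0,\dots,L\}$ is a product of $b$ dyadic subintervals of $\{0,\dots,2^L-1\}$, each of length $2^{L-l}$. We keep only cells that contain an admissible $\beta$. Let $W(C)$ be the set of examples split by some side of the cell $C$. Then $|W(C)|\le b2^{L-l}$. This set is $[m]$ at level $0$, shrinks on passing to a subcell, and is empty at level $L$.

The *trace* of $\alpha$ on a set $W$ records the outcomes of the first $a$ tests on $W$. Each test accepts an initial segment of $W$ in its own order, so there are at most $(|W|+1)^a$ traces.

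Create a node $(C,\bar\alpha)$ for each cell $C$ and each trace $\bar\alpha$ on $W(C)$. For each cell $C'\subset C$ of the next level, add an edge to $(C',\bar\alpha')$, where $\bar\alpha'$ is the restriction of $\bar\alpha$. On an example in $W(C)\setminus W(C')$, the trace determines the first $a$ outcomes, and $C'$ determines the other $b$. Label the edge with those examples of $W(C)\setminus W(C')$ on which the template is true. Merge the nodes of level $L$ into the sink.

The nodes of level $0$ are the sources $s_\alpha$. A path from one of them chooses a nested sequence of cells, and hence one admissible $\beta$. Every example is decided on exactly one edge, so the labels partition $A(\alpha,\beta)$. The number of edges is at most

$$\sum_{l<L}2^{b(l+1)}\left(b2^{L-l}+1\right)^a=O\Big(m^a\sum_{l<L}2^{(b-a)l}\Big).\tag{2}$$

This gives both bounds. ∎

### A.2. Proof of Lemma 3.2

**Conjunctions and boxes.** For conjunctions, let $V$ consist of the unit vectors $\boldsymbol e_1,\dots,\boldsymbol e_k$. The origin is the positive anchor, and the members of $V$ are the negative anchors. Each negative anchor needs its own stump. Thus the conjunctions that agree with the anchors are exactly $\bigwedge_j(x_j\le\tau_j)$ with $\tau_j\in[0,1)$.

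Place the ruler $(v,s)$ at $sv/(n+1)$ and the link $(uv,s,t)$ at $(su+tv)/(n+1)$. Definition 3.1 holds with $\theta_{\boldsymbol e_j}=\lfloor(n+1)\tau_j\rfloor$, with $f_v$ the identity, and with $f_{uv}$ the conjunction.

For boxes, use the same construction with $V=\{\pm\boldsymbol e_j\mid j\in[d]\}$, omitting links between opposite vectors. A box agrees with the anchors exactly when its extent from the origin in each direction $v$ lies in $[0,1)$.

**Trees.** We use the first $k$ features and set the others to zero. Let $v$ be the $q$-th test node at level $l$, where $l\in[k]$ and $q\in[2^{l-1}]$. Its *window* is the set of tests $x_l\le\tau$ with $\tau\in[q-1,q)$.

Call a tree *canonical* if every node has a test from its own window, and a leaf is positive exactly when its path has an even number of right turns. For such a tree, put $\theta_v=\lfloor(n+1)(\tau_v-q+1)\rfloor$.

The anchors are the points of $\prod_{l=1}^k\{0,\dots,2^{l-1}\}$. All canonical trees agree on them, and this defines their signs. We call $0$ and $2^{l-1}$ the *extreme* values of coordinate $l$. They force a left turn and a right turn, respectively, at any test in a window of level $l$.

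For the ruler $(v,s)$, set coordinate $l$ to $q-1+s/(n+1)$. Give the other coordinates fixed extreme values that lead to $v$. Changing the outcome at $v$ changes the parity of the path, so $f_v$ is nonconstant.

For a link $(uv,s,t)$ with $u$ an ancestor of $v$, set the coordinates of $u$ and $v$ as for the rulers $(u,s)$ and $(v,t)$. Give the other coordinates fixed extreme values that follow the path to $v$. If the test at $u$ sends the point toward $v$, the prediction depends on the outcome at $v$. Otherwise, the point meets a different window at the level of $v$, and the prediction is constant. Hence $f_{uv}$ depends on both arguments.

It remains to show that every depth-$k$ tree that agrees with the anchors is canonical. A *witness pair* for $v$ consists of two anchors with values $q-1$ and $q$ in coordinate $l$, whose other coordinates are equal, extreme, and lead to $v$. Each deeper coordinate may take either extreme value. The two anchors have opposite signs, and only a test in the window of $v$ separates them. There are $2^k-1$ disjoint windows and $2^k-1$ tests, so each window is used exactly once.

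We proceed from the root. Suppose that all proper ancestors of a node $u$ use their own windows. Then the witness pairs for $u$ and its descendants all reach $u$. Their windows therefore occupy all test nodes of the subtree at $u$.

Suppose that $u$ used the window of a proper descendant $v$. Choose two witness pairs for $u$ with opposite extreme values in the coordinate of $v$. These pairs go to different children of $u$, so the window of $u$ is needed in both subtrees. This is a contradiction.

Thus every node uses its own window. Every leaf receives an anchor, so the leaf labels are also canonical. ∎

### A.3. Proof of Lemma 3.3

To compare two factors, fix one member of every other factor and add its elements to all members of one of the two. This does not change their values $\omega_v$. We may therefore prove claims 1 and 3 for a join $\mathcal A\sqcup\mathcal B$.

Suppose that $v$ is active in both factors. Then there are $A,A'\in\mathcal A$ and $B,B'\in\mathcal B$, and rulers $i\in A'\setminus A$ and $i'\in B'\setminus B$ of $v$. By disjointness, $A'\cup B$ contains $i$ but not $i'$, while $A\cup B'$ contains $i'$ but not $i$. This is impossible, because the restrictions of the sets $A_\theta$ to the rulers of $v$ form a chain. This proves claim 1.

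The number of rulers of $v$ in $A_\theta$ is either always $\theta_v$ or always $n-\theta_v$. By claim 1, $\theta_v$ therefore takes at most $z_v\le n+1$ values on the join. This proves claim 2.

Claim 3 is immediate if $z_u=1$ or $z_v=1$. Otherwise, say that $u$ is active in $\mathcal A$ and $v$ in $\mathcal B$. For the set $A\cup B$, the value $\theta_u$ depends only on $A$, and $\theta_v$ depends only on $B$. Let their extreme values be $s_0<s_1$ and $t_0<t_1$.

Suppose that $(s_1-s_0)(t_1-t_0)\ge16n$. Each of the integer intervals $[s_0,s_1)$ and $[t_0,t_1)$ contains a dyadic interval of at least a quarter of its length. The lengths of these two dyadic intervals have product at least $n$. Requiring a number to lie in the first and its reversal in the second fixes disjoint sets of leading and trailing bits. Hence some $(s,t)\in P$ has $s_0<s\le s_1$ and $t_0<t\le t_1$.

Since $f_{uv}$ depends on both arguments, membership of this link in $A\cup B$ depends on both $A$ and $B$. But an example that occurs in one factor never occurs in the other, a contradiction. Consequently,
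$$z_uz_v\le4(s_1-s_0)(t_1-t_0)<M.$$
∎

### A.4. Proof of Lemma 3.4

Give weight $+1$ to positive anchors, $-1$ to negative anchors, and $0$ to all other examples. The members of maximum weight are exactly those of $\mathcal F^*$. Delete every edge that lies on no maximum-weight path. The weight of each remaining edge equals the difference of the maximum prefix weights at its ends. Thus every remaining path has maximum weight, and the NZDD now represents $\mathcal F^*$.

Let $\operatorname{Pre}(p)$ and $\operatorname{Suf}(p)$ be the families represented by paths from the root to $p$ and from $p$ to the leaf. The sets that have a path through an edge $e=(p,p')$ form the join

$$\operatorname{Pre}(p)\sqcup\{\psi(e)\}\sqcup\operatorname{Suf}(p').\tag{3}$$

Let $N(e)$ be its cardinality. Choose one path $\pi_\theta$ for every $A_\theta$. At most $N(e)$ of the chosen paths use $e$, so

$$\text{size}\ \ge\ \sum_\theta\sum_{e\in\pi_\theta}\frac1{N(e)}.\tag{4}$$

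Fix a chosen path, with edges $e_t=(p_t,p_{t+1})$. Let $J_t$ be the set of vertices active in $\operatorname{Pre}(p_t)$. Since $\operatorname{Pre}(p_{t+1})\supseteq\operatorname{Pre}(p_t)\sqcup\{\psi(e_t)\}$, these sets increase from $\emptyset$ to $V$. By Lemma 3.3, no vertex of $J_t$ is active in $\operatorname{Suf}(p_t)$. Order $V$ by the time of entry into $J_t$, breaking ties arbitrarily.

**Claim 1.** Take the vertex $u$ and the matching for this ordering, and let $u\in J_{t+1}\setminus J_t$. Apply Lemma 3.3 to (3) with $e=e_t$. Vertices up to and including $u$ are inactive in the suffix factor. Vertices from $u$ onward are inactive in the prefix factor. Thus $z_u=1$, and each matched pair contributes at most $M$ to $\prod_vz_v$. It follows that $N(e_t)\le M^{|V|-\mu-1}$. Since there are $(n+1)^{|V|}$ chosen paths, (4) gives size $\Omega(n^{\mu+1})$.

**Claim 2.** Take the edge $uv$ and the matching for this ordering. Let $u$ enter on $e_{t_0}$ and $v$ on $e_{t_1}$, where $t_0\le t_1$. Define
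$$\zeta_t=1+\omega_u(\operatorname{Pre}(p_t))\quad(t_0\le t\le t_1),\qquad\zeta_{t_1+1}=M.$$
In particular, $\zeta_{t_0}=1$.

Consider (3) for $e_t$, where $t_0\le t\le t_1$. As before, each matched pair contributes at most $M$. Also, $z_u=\zeta_t$ and
$$z_v=1+\omega_v(\operatorname{Suf}(p_{t+1}))\le M/\zeta_{t+1}.$$
For $t<t_1$, this inequality is Lemma 3.3 applied to $\operatorname{Pre}(p_{t+1})\sqcup\operatorname{Suf}(p_{t+1})$. For $t=t_1$, both sides are $1$.

Hence $N(e_t)\le M^{|V|-\mu-1}\zeta_t/\zeta_{t+1}$. Using $x\ge\ln x$, we obtain
$$\sum_{t=t_0}^{t_1}\frac1{N(e_t)}\ \ge\ M^{\mu+1-|V|}\sum_{t=t_0}^{t_1}\ln\frac{\zeta_{t+1}}{\zeta_t}\ =\ M^{\mu+1-|V|}\ln M.$$
Substituting into (4) proves the claim. ∎

### A.5. Proof of Lemma 3.5

In an ordering of $\Gamma_k$, call a vertex *good* if it has at least $k-1$ vertices on each side and a matching of size $k-2$ joins the two sides. We show by induction that there are at least two good vertices.

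For $k=3$, at least two of the third, fourth and fifth vertices differ from the root. Both are good, because the root is adjacent to every other vertex.

For $k>3$, apply the induction hypothesis to the orderings of the two subtrees. This gives four distinct vertices. Each has at least $k-2$ vertices of its own subtree on either side, and a matching of size $k-3$ among them. Hence an unmatched vertex remains on each side. Match the root with the one on the side opposite to it, which gives a matching of size $k-2$.

The first of the four vertices has at least $k-2$ predecessors, and the last has at least $k-2$ successors. The middle two therefore have at least $k-1$ vertices on each side, and they are good. ∎

### A.6. Proof of Lemma 4.1

Follow the construction of Appendix A.1 down to level $l^*=\lceil L/2\rceil$, and convert it to gates as in Section 2. By the count in (2), this part has size $O(m^a2^{l^*})=O(m^{a+1/2})$. Its last cells form a grid with side $\ell=2^{L-l^*}=\Theta(\sqrt m)$. It remains to build a gate for each node $(C,\bar\alpha)$ at this level.

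We refine the grid by the method of Overmars and Yap [13]. Choose a grid interval $I_1$ on the first axis. Given $I_1,\dots,I_{j-1}$, cut axis $j$ at all grid boundaries. Also cut it between $\rho-1$ and $\rho$ whenever the example of rank $\rho$ for this axis is split by an earlier interval. There are $O(\sqrt m)$ resulting choices for $I_j$, and none of them splits such an example.

This partitions the threshold space into $O(m^{b/2})$ boxes $D=I_1\times\dots\times I_b$, each inside one grid cell. Discard those without an admissible $\beta$. Let $W_j(D)$ be the set of examples split by $I_j$. These sets are pairwise disjoint, and each has fewer than $\ell$ members. For fixed $\alpha$ and for $\beta\in D$, the template's values on $W_j(D)$ depend only on $\beta_j$.

For each $D$ and $j$, repeat the construction of Appendix A.1 on the examples $W_j(D)$. This time, bisect only $I_j$, into halves as equal as possible, until single positions remain. The number of edges is at most
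$$\sum_{l\le\log_2\ell}2^{l+1}(\ell/2^l+1)^a=O(\ell^a),$$
because $a\ge2$. We obtain a gate for every trace on $W_j(D)$, with one derivation for each admissible $\beta_j\in I_j$.

For each node $(C,\bar\alpha)$ and each box $D\subseteq C$, join the $b$ gates for the restrictions of $\bar\alpha$. Join also one input set, consisting of the examples in $W(C)\setminus\bigcup_jW_j(D)$ on which the template is true. This set is determined by $\bar\alpha$ and $D$. The gate for $(C,\bar\alpha)$ is the union of these joins over $D\subseteq C$.

Every admissible $\beta\in C$ has exactly one derivation. Each box accounts for $O(\ell^a)$ gates, so the total is $O(m^{b/2}m^{a/2})=O(m^{a+1/2})$. ∎

### A.7. Proof of Lemma 4.2

Use the anchor weights of Appendix A.4. Whenever the two children of a union have different maximum weights, replace the union by its heavier child. By induction, each gate then computes the maximum-weight members of its former family. We may thus assume that the output is $\mathcal F^*$.

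Let $\mathcal F(g)$ be the family at a gate $g$. Let $\operatorname{Out}(g)$ consist of all sets $B$ for which $\mathcal F(g)\sqcup\{B\}$ is defined and contained in $\mathcal F^*$. If $g$ contributes $A'$ to a derivation of $A$, then $A\setminus A'\in\operatorname{Out}(g)$. Indeed, the derivation below $g$ can be replaced by any other derivation from $g$.

Call $g$ *large* if more than half of $U$ is active in $\mathcal F(g)$. The output is large, and no input is large. Hence every derivation contains a large gate $g$ whose children in that derivation are not large.

If $g$ joins $g_1$ and $g_2$, the derived set lies in
$$\mathcal F(g_1)\sqcup\mathcal F(g_2)\sqcup\operatorname{Out}(g).$$
If $g$ is a union with chosen child $g_1$, it lies in
$$\mathcal F(g_1)\sqcup\operatorname{Out}(g).$$
These joins are contained in $\mathcal F^*$ and together exhaust it. There are at most two for each gate.

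By Lemma 3.3, fewer than half of the vertices of $U$ are active in $\operatorname{Out}(g)$. Partition $U$ according to the factor in which a vertex is active, making each remaining vertex a singleton. This partition is balanced.

By the same lemma, $c_v=1-\log_Mz_v$ is a cover of the partition. The join therefore has at most $\prod_{v\in V}z_v\le M^{|V|-\gamma}$ members. Hence the circuit has at least
$$\frac{(n+1)^{|V|}}{2M^{|V|-\gamma}}=\Omega(n^\gamma)$$
gates. ∎

### A.8. Proof of Lemma 4.3

The fractional vertex cover problem of any graph has an optimal solution with values in $\{0,\frac12,1\}$ [12]. Take such a cover $c$, and let $Z$ be its zero set.

If $Z$ is empty, the weight is at least $|U|/2$. If $Z$ contains a vertex of $K$, then $c=1$ outside the part of that vertex. The weight is again at least $|U|/2$.

We may now assume that $\emptyset\ne Z\subseteq T$. Since $|T|>|U|/2$, no part contains all of $T$.

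Suppose that $Z$ meets two parts. Every vertex of $K$ then has a zero neighbor in another part, so $c=1$ on $K$. Since $T$ is connected, some edge within $T$ joins different parts. The weight is therefore at least $|K|+1$.

Finally, suppose that $Z$ lies in one part $J$. Then $c=1$ on $K\setminus J$, and $c\ge\frac12$ on both $K\cap J$ and $T\setminus J$. Thus
$$c_v\ge\tfrac12\mathbb I_{[v\in K]}+\tfrac12\mathbb I_{[v\notin J]}.$$
Some edge joins $T\cap J$ to $T\setminus J$. On its two ends, the right-hand side sums to $\frac12$, whereas $c$ sums to at least $1$. Hence the weight is at least $(|K|+|U\setminus J|+1)/2$. Since $|U\setminus J|\ge|U|/2>|K|$, this is at least $|K|+1$. ∎

## Appendix B. Evaluation of the circuits

We prove Corollary 4.1. For real weights $w_1,\dots,w_m$, write $w(A)=\sum_{i\in A}w_i$.

**Weights of the input sets.** The input sets in Appendices A.1 and A.6 come in groups, one for each pair of a cell and a next-level cell or box inside it. A group has a set $W$ of undecided examples and one input set for each trace on $W$. Within the group, membership of an example $i$ is a known function of $i$ and its first $a$ outcomes. Our size bounds allow $\Theta((|W|+1)^a)$ gates for each group.

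Identify a trace with a point of the grid $\{0,\dots,|W|\}^a$. Fix one of the $2^a$ outcome patterns. For every example $i$ that belongs to the input set under this pattern, place $w_i$ at its vector of ranks within $W$. Take prefix sums along the axes whose test succeeds, and strict suffix sums along the others. Adding the results over all patterns gives the weights of all input sets in the group in $O((|W|+1)^a)$ operations.

The sorted lists for a subcell, and the restriction map on traces, are obtained by filtering the sorted lists of $W$. Thus, after the initial sort, we can build the circuit and weigh all its inputs in $O(m^{\gamma_k}\ln m)$ time.

**Maximum edge.** Put $w_i=d_iy_i$. The edge of $A$ is $2w(A)-w([m])$. Give each input $\{L\}$ the value $w(L)$, evaluate unions as maxima, and evaluate joins as sums. Following the maximizing choices from the output gives an optimal tree. For uniform $\boldsymbol d$, this tree minimizes the training error.

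**Average margin distribution.** Put $w_i=2\eta d_iy_i$. Give each input $\{L\}$ the value $e^{w(L)}$, evaluate unions as sums, and evaluate joins as products. The output is $Z(w)=\sum_Ae^{w(A)}$, where the sum runs over derivations. Since $e^{w(A)}$ is proportional to $e^{\eta\boldsymbol d\cdot\boldsymbol u^A}$, the required vector is
$$E[u_i^A\mid\boldsymbol d]=y_i\left(\frac2Z\frac{\partial Z}{\partial w_i}-1\right),\qquad i\in[m].$$
The whole evaluation, including the prefix sums, is a straight-line program of additions, multiplications and exponentials. Applying the chain rule in reverse order computes all $m$ derivatives at a constant multiple of its cost [5].

The number of derivations is $N\le(d(m+1))^{2^k-1}2^{2^k}$, so $\ln N=O(\ln m)$. The booster therefore makes $O((\ln m)/\epsilon^2)$ calls, which gives the stated running time. ∎
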